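# Quadratic Programs Are Universal to Second Order among Nonconvex Optimization Problems with Global Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition algorithm sees a problem through the optimal-value functions of its subproblems. For a quadratic program these functions are piecewise quadratic, and one might expect them to form a special and benign class. We show that they do not.

Let $f$ be a function on $[0,1]^n$ whose value, gradient, Hessian, and Hessian Lipschitz constant are bounded by $M$. Suppose a Boolean circuit evaluates $f$ to $C\log(nM/\epsilon)$ bits, where $C$ is an absolute constant. We construct a bound-constrained quadratic program with $n$ global variables and a strictly convex subproblem whose master objective is within $\epsilon$ of $f$ in value, gradient and, wherever it exists, Hessian. The construction takes time polynomial in $n$, the circuit size, and $\log(M/\epsilon)$.

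We then treat nonlinear inequality constraints. A problem defined by such functions, and satisfying a quantitative form of the usual nondegeneracy conditions, reduces in polynomial time to a bound-constrained quadratic program with the same decomposition structure. Below an explicit objective level, the KKT points of the quadratic program correspond one-to-one to those of the original problem. The correspondence preserves the Morse index.

As an application, finding a local minimizer of a quadratic program with two global variables and a strictly convex subproblem is PLS-complete when all KKT points are promised to be nondegenerate.

# Chapter 1. Introduction

An Optimization Problem with Global Variables (OPGV) consists of several systems that share some of their variables. A decomposition algorithm replaces it by a master problem in the shared variables and evaluates the master objective by solving subproblems. De Miguel [dM01] proposed two such algorithms for nonconvex problems and tested them on quadratic programs.

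That work raises two questions. The first is how much is lost by considering only quadratic programs. De Miguel observed that their master problems need not be quadratic, and he planned further tests with nonlinear constraints. The second is whether a small number of global variables makes local optimization efficient, as his experiments suggested. Both answers depend on which functions can be master objectives of a small quadratic program.

Section 1.1 states the problem and Section 1.2 reviews earlier work. Section 1.3 describes our results, and Section 1.4 outlines the proofs.

## 1.1 Problem Statement

The OPGV with $N$ systems is

$$\min_{x,y_i}\ \sum_{i=1}^N F_i(x,y_i)\quad\text{s.t.}\quad c_i(x,y_i)\ge 0,\quad i=1{:}N, \tag{1.1}$$

where $x$ contains the global variables and $y_i$ the local variables. We compare it with the very special problem

$$\min\ q(x,y)\quad\text{s.t.}\quad x\in[0,1]^n,\ y\in[0,1]^m, \tag{1.2}$$

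where $q$ is a rational quadratic and $\nabla^2_{yy}q$ is positive definite. The *master objective* of (1.2) is

$$F(x)=\min_{y\in[0,1]^m}q(x,y).$$

The subproblem minimizer $y(x)$ is unique, piecewise affine, and Lipschitz. Hence $F$ is continuously differentiable and piecewise quadratic, with $\nabla F(x)=\nabla_xq(x,y(x))$. A point $(x,y)$ is a KKT point of (1.2) iff $y=y(x)$ and $x$ is a KKT point of $F$ on the cube. Appendix A reviews the nondegeneracy conditions.

**Definition 1.1** A $C^2$ function $f$ on $[0,1]^n$ is *$M$-smooth*, where $M\ge1$, if $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$, and the Lipschitz constant of $\nabla^2 f$ are at most $M$. A *$b$-bit evaluator* for $f$ is a Boolean circuit that returns $f(x)$ to within $2^{-b}$ for each $x\in2^{-b}\mathbb Z^n\cap[0,1]^n$.

For functions on the cube we write

$$\|a\|_L=\sup\|a\|+\operatorname{Lip}(a),\qquad \|a\|_{1,1}=\sup|a|+\|\nabla a\|_L .$$

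Note that $\|ab\|_L\le\|a\|_L\|b\|_L$. Also, $\|F-f\|_{1,1}\le\epsilon$ implies $\|\nabla^2F-\nabla^2f\|\le\epsilon$ wherever both Hessians exist.

Numerical inputs are given in binary. A rational number has *polynomial size* if it has polynomially many bits. We write $t_+=\max(t,0)$.

## 1.2 State of the Art

### Decomposition Algorithms

Local convergence of penalty decomposition is analyzed in [dM01, dMM06]. Lou, Luo, Wächter, and Wei [LLWW25] give a barrier method that converges globally to first-order points and is fast locally, under assumptions on the subproblems and their solver. These analyses do not address polynomial running time.

### Parametric Linear and Quadratic Programs

Günzel [Gün12] showed that the local structures of stationary point sets in generic parametric optimization already occur for convex quadratic problems. This universality is local and qualitative. Hempel, Goulart, and Lygeros [HGL15] obtain continuous piecewise-affine maps from parametric linear programs, starting from an explicit list of pieces.

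Compact representations are known in piecewise-linear settings. Ben-Tal and Nemirovski [BN01] approximate the second-order cone with exponential accuracy by repeated reflection; see also [KP11, Yar17]. Hertrich and Loho [HL24] express piecewise-linear networks as differences of linear programs. These representations give no control of Hessians.

### Simulation of Circuits

The closest work is that of Fearnley, Goldberg, Hollender, and Savani [FGHS24]. They simulate piecewise-linear circuits by bound-constrained quadratic programs and prove that computing a KKT point is CLS-complete. They also show that their simulation can produce a wrong gradient. They avoid the difficulty with a special two-dimensional construction that creates no spurious first-order solutions, but reproduces neither the gradient nor the Hessian.

We borrow the geometrically decreasing gate weights of [Kre90, FGHS24] and the use of shifted grids for bit extraction. The Fenchel–Young gate penalty in Section 3.2, and its link with backpropagation, come from lifted neural networks [GAE20, ZE19].

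### Complexity of Local Minimization

Finding a local minimizer of a quadratic program is NP-hard [AZ22], even on a box with two negative eigenvalues [CL26, Corollary B.1]. That hardness rests on degenerate KKT points. For general smooth objectives, finding approximate second-order points is PLS-complete in fixed dimension [KPP26].

## 1.3 Main Contributions

**Universality (Theorem 3.6).** Let $f$ be $M$-smooth with an evaluator of precision $C\log(nM/\epsilon)$. In polynomial time we construct a problem (1.2) with $\|F-f\|_{1,1}\le\epsilon$. The dimension is part of the input, and $M$ and $1/\epsilon$ may be exponentially large. To our knowledge, no polynomial-size representation of this kind was known.

**Minimizer equivalence (Theorem 4.2).** Suppose (1.1) is defined by such functions and is nondegenerate with a given margin $\delta$, which may be exponentially small. We construct in polynomial time a bound-constrained quadratic OPGV with the same global variables and systems. Below an explicit objective level, its KKT points match those of (1.1) in number and Morse index, and to within $\epsilon$ in position and value.

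**Two global variables (Theorem 5.3).** With $n=2$, finding a local minimizer of (1.2) is PLS-complete under the promise that every KKT point is nondegenerate.

## 1.4 Overview of Remaining Chapters

Chapter 2 builds a univariate subproblem that approximates the curvature $2+t_+^2$ with exponential accuracy. Chapter 3 uses this subproblem and its dual as a gate and proves universality. Chapter 4 deals with nonlinear constraints. Chapter 5 gives the hard instances, and Chapter 6 concludes.

# Chapter 2. A Univariate Subproblem

We construct a small convex quadratic program whose optimal-value function has derivative close to

$$\varphi(t)=2t+\tfrac13t_+^3 .$$

The second derivatives must also be close, at almost every point. This requires exponentially many pieces whose breakpoints are aligned exactly. Section 2.1 shows how to double the number of pieces, Section 2.2 builds the function, and Section 2.3 treats its conjugate.

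**Definition 2.1** A *representation* of $g:\mathbb R\to\mathbb R$ is a quadratic $Q(t,w)$, strictly convex in $(t,w)$, such that $g(t)=\min_{w\ge0}Q(t,w)$. Its *stiffness* is the coefficient of $t^2$. A point $t$ is *exceptional* if strict complementarity fails at the minimizer $w(t)$.

## 2.1 Reflection

The following lemma reflects the curvature of $g$ exactly, using only nonnegativity constraints. A penalty term would ordinarily blur the curvature, so we stiffen $g$ beforehand by the compensating amount.

**Lemma 2.2** *Let $Q$ represent $g$ with stiffness $\kappa\ge1$, and let $Q-\mu t^2$ be convex, where $0<\mu\le1$. Given $c$ and $\kappa'>\kappa$, let $\hat g$ be the $C^1$ function that equals $g$ on $(-\infty,c]$ and satisfies $\hat g''(t)=g''(2c-t)$ for almost all $t>c$.*

*Then $\hat g$ has a representation $\hat Q$ with two more variables and stiffness $\kappa'$ such that $\hat Q-\mu t^2/6$ is convex. Its exceptional points are $c$, the exceptional points of $Q$ to the left of $c$, and their mirror images about $c$.*

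**Proof:** Subtract the tangent line of $g$ at $c$ and replace $t$ by $c-t$. We may then assume $g(0)=g'(0)=0$, and we must represent $g(|t|)$.

Complete the square to write $Q=\kappa(t-d(w))^2+R(w)$ with $d$ affine. Define $\sigma>\kappa$ by $1/\kappa=1/\kappa'+1/\sigma$, and let

$$\tilde Q(r,w)=\sigma(r-d(w))^2+R(w),\qquad \tilde g(r)=\min_{w\ge0}\tilde Q(r,w).$$

Since $\min_r[\kappa'(t-r)^2+\sigma(r-d)^2]=\kappa(t-d)^2$, we have

$$g(t)=\min_r\ \kappa'(t-r)^2+\tilde g(r).$$

The minimizer $r(t)$ satisfies

$$2\kappa'(t-r)=\tilde g'(r)=g'(t). \tag{2.1}$$

Thus $r(0)=0$, $\tilde g'(0)=0$, and $r(t)$ is strictly increasing. The minimizer of $\tilde Q(r(t),\cdot)$ is $w(t)$, with the same multipliers as for $Q(t,\cdot)$. Moreover, $\tilde Q-\mu r^2$ is convex, so $\tilde g'(r)\ge2\mu r$ for $r\ge0$.

For $a,b\ge0$ define

$$\hat Q(t,a,b,w)=\kappa'(t-a+b)^2+\tilde Q(a+b,w)-\mu ab .$$

This can be rewritten as

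$$\kappa'(t-a+b)^2+\Big[\tilde Q(a+b,w)-\tfrac\mu2(a+b)^2\Big]+\tfrac\mu2(a^2+b^2).$$

The bracket is strictly convex in $(a+b,w)$, so $\hat Q$ is strictly convex. The inequality $t^2\le3[(t-a+b)^2+a^2+b^2]$ shows that $\hat Q-\mu t^2/6$ is convex.

For $t\ge0$, consider $(a,b,w)=(r(t),0,w(t))$. By (2.1),

$$\partial_a\hat Q=0,\qquad \partial_b\hat Q=2\tilde g'(r)-\mu r\ge3\mu r .$$

Hence this point is the minimizer, and its value is $g(t)$. If $t>0$, both $a$ and the multiplier of $b$ are positive. For $t<0$, exchange $a$ and $b$. The claim about exceptional points follows. ■

## 2.2 A Quadratic Curvature Profile

**Proposition 2.3** *For each $k\ge1$ we can compute, in time polynomial in $k$, a representation $Q$ of stiffness at most 3 of a function $g$ with the following properties.*

1. *$1\le g''\le3$ almost everywhere.*
2. *On $[-1,1]$, the error $e=g'-\varphi$ and its Lipschitz constant are at most $2^{1-k}$ in absolute value.*
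3. *All exceptional points lie in $\mathcal T=2^{-k-1}\mathbb Z\cap[0,2]$. On each interval of $\mathbb R\setminus\mathcal T$, the function $g'$ is affine with $O(k)$-bit dyadic coefficients.*

**Proof:** Let $\beta_j(t)=\lfloor2^jt\rfloor \bmod 2$ for $t\ge0$, and $\beta_j(t)=0$ for $t<0$. Equalities between curvatures below hold almost everywhere.

The quadratics

$$\tfrac12t^2+\tfrac12(t-\tau+w)^2\qquad\text{and}\qquad \tfrac12t^2+\tfrac12(\tau-t+w)^2$$

represent functions with curvatures $1+\mathbf 1_{t>\tau}$ and $2-\mathbf 1_{t>\tau}$. Both have stiffness 1, admit $\mu=1/2$, and have $\tau$ as their only exceptional point. With $\tau=2^{-j}$, the curvatures agree with $1+\beta_j$ and $2-\beta_j$ for $t<2^{1-j}$.

*Single digits.* Apply Lemma 2.2 successively at $c=(2^l+\frac12)2^{-j}$ for $l=0{:}j-1$. Each $c$ is the midpoint of an interval on which $\beta_j$ is constant, so $\beta_j$ is symmetric about $c$ on $(0,2c)$. Each reflection therefore extends the agreement to $t<2c$. We obtain curvatures $1+\beta_j$ and $2-\beta_j$ on $(-\infty,1)$.

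*Pairs of digits.* Let $i<j$, and let $\oplus$ denote addition modulo 2. The curvature $2-\beta_j$ equals $2-\beta_i\oplus\beta_j$ for $t<2^{-i}$. Reflection about a multiple of $2^{-i}$ complements both digits and preserves $\beta_i\oplus\beta_j$. Further reflections at $2^{-i},2^{1-i},\dots,\frac12$ therefore give curvature $2-\beta_i\oplus\beta_j$ on $(-\infty,1)$.

Each of these functions needs at most $2k$ reflections when $j\le k$. We raise the stiffness by $1/(2k)$ at each reflection, so it stays at most 2. The curvatures take values in $\{1,2\}$ on all of $\mathbb R$. The breakpoints and exceptional points lie in $\mathcal T$.

*Summation.* Put

$$\hat t=\sum_{j\le k}2^{-j}\beta_j,\qquad S=1-2^{-k},\qquad \Omega=\sum_{i<j\le k}2^{-i-j}\le\tfrac13 .$$

From $2\beta_i\beta_j=\beta_i+\beta_j-\beta_i\oplus\beta_j$ we get

$$2+\hat t^{\,2}=c_0+\sum_jS2^{-j}(1+\beta_j)+\sum_{i<j}2^{-i-j}(2-\beta_i\oplus\beta_j),$$

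where $c_0=2-S^2-2\Omega>0$. Form the same positive combination of the representations, giving each its own variables $w$ and using $c_0t^2/2$ for the first term. Add a linear term so that $g'(0)=0$.

The stiffness is at most $2(S^2+\Omega)+c_0/2\le3$. The curvature lies in $[2-\Omega,\,2+S^2]$. For $t<1$ we have $|\hat t^{\,2}-t_+^2|\le2^{1-k}$, which proves property 2. Property 3 is inherited from the summands.

*Size.* After a reflection, the new function $d$ is $\pm(a-b)$ plus a constant determined by $c$, $g'(c)$, and $\kappa'$. The new $R$ is the old one plus a bounded number of terms. Their coefficients are fixed rational functions of $c,g(c),g'(c),\kappa,\kappa',\mu$ at the current and previous steps. All these numbers have $O(k)$ bits. The values $g(c)$ and $g'(c)$ can be found by solving the current convex quadratic program. The construction therefore takes polynomial time. ■

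## 2.3 Dualization

Let $g^*$ and $Q^*(v,\lambda)$ be the convex conjugates of $g$ and $Q(t,w)$. The function $Q^*$ is again a strictly convex quadratic of polynomial size.

**Lemma 2.4** *The quadratic $Q^*$ represents $g^*$. Its exceptional points are the images under $g'$ of those of $Q$. Its homogeneous quadratic part $Q_0^*$ satisfies $Q_0^*(v,\lambda)\ge v^2/12$.*

**Proof:** Given $v$, choose $t$ with $g'(t)=v$. Then $\nabla Q(t,w(t))=(v,\lambda)$, where $\lambda\ge0$ and $\lambda^Tw(t)=0$. Hence $\nabla Q^*(v,\lambda)=(t,w(t))$.

These are the KKT conditions for minimizing $Q^*(v,\cdot)$ over the nonnegative orthant, with variables and multipliers exchanged. The minimum is $vt-g(t)=g^*(v)$.

Finally, let $Q_0$ be the homogeneous quadratic part of $Q$. Then

$$Q_0^*(v,\lambda)\ge\max_t\,[vt-Q_0(t,0)]\ge v^2/12.\qquad ■$$

# Chapter 3. Universality of the Master Problem

We pass from $f$ to a quadratic program in two steps. Section 3.1 approximates $f$ by a network of gates $\varphi$. Section 3.2 replaces each gate by the subproblems of Chapter 2. Sections 3.3–3.5 establish convexity, accuracy, and strict complementarity, and Section 3.6 collects the results.

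## 3.1 Networks

**Definition 3.1** A *network* with $s$ gates is a list of rational affine functions $u_j(x,v_1,\dots,v_{j-1})$, $j=1{:}s+1$. It is evaluated by setting $v_j=\varphi(u_j)$ for $j=1{:}s$, and its output is $P(x)=u_{s+1}$. It is *normalized* if, for each $j\le s$, the affine function $u_j$ is nonconstant and its value lies in $[-\frac12,\frac12]$ for every input in the cube.

**Lemma 3.2** *There is an absolute constant $C$ with the following property. Let $f$ be $M$-smooth and $0<\epsilon\le1/2$. From a $b$-bit evaluator with $b\ge C\log_2(nM/\epsilon)$, we can compute in polynomial time a normalized network with $\|P-f\|_{1,1}\le\epsilon$.*

**Proof:** We first give a straight-line program that uses affine combinations and the operation $t\mapsto t_+^3$. Such a program can multiply, because

$$t^3=t_+^3-(-t)_+^3,\qquad 6t^2=(t+1)^3-(t-1)^3-2,\qquad 4aa'=(a+a')^2-(a-a')^2 .$$

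It can also evaluate

$$H(t)=\tfrac16\big[t_+^3-3(t-1)_+^3+3(t-2)_+^3-(t-3)_+^3\big].$$

This $C^2$ function increases from 0 at $t\le0$ to 1 at $t\ge3$, and $H(3/2)=1/2$. Below, $C_1$ denotes various absolute constants.

*Local models.* Let $h=2^{-r}$ with $1\le r\le b/3$. For $c\in\{0,h,\dots,1-h\}^n$, let $T_c$ be the quadratic that interpolates the evaluator at

$$c,\qquad c+\tfrac h2e_i,\qquad c+\tfrac h2(e_i+e_j),\quad i\le j,$$

where the $e_i$ are the unit vectors. At these nodes, $T_c$ differs from the second-order Taylor polynomial of $f$ at $c$ by $O(Mh^3)$. In the variable $(x-c)/h$, the difference therefore has coefficients $O(Mh^3)$. Thus, for $x$ in the cube with $\|x-c\|_\infty\le h$,

$$\|\nabla^j(T_c-f)(x)\|\le C_1n^{C_1}Mh^{3-j},\qquad j=0,1,2. \tag{3.1}$$

A Boolean circuit of polynomial size computes the coefficients of $T_c$ from $c$.

*Locating a cell.* Let $\alpha=1/(4n+4)$, and define

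$$H_0(t)=H\big(3(t+\alpha)/(2\alpha)\big),\qquad V(t)=t\,(2H_0(t)-1).$$

Then $0\le V(t)\le|t|$, and $V(t)=|t|$ when $|t|\ge\alpha$. Given $\tau\in[0,2^{r+1}]$, set $t_0=\tau$ and compute

$$t_l=V(t_{l-1}-2^{r+1-l}),\qquad \beta_l=H_0(t_{l-1}-2^{r+1-l}),\qquad l=1{:}r+1 .$$

Then $t_l\in[0,2^{r+1-l}]$, and there are two cases.

- If $\operatorname{dist}(\tau,\mathbb Z)\ge\alpha$, every step is an integer translation followed by an exact absolute value. Hence $t_{r+1}\equiv\pm\tau\pmod1$. The $\beta_l$ are bits, and $\lfloor\tau\rfloor$ can be computed from them in polynomial time.
- If $\operatorname{dist}(\tau,\mathbb Z)<\alpha$, then $\operatorname{dist}(t_l,\mathbb Z)<\alpha$ for all $l$.

Let $B$ be the 1-periodic function given on $[0,1]$ by

$$B(t)=H\big(3(t-\alpha)/\alpha\big)\,H\big(3(1-\alpha-t)/\alpha\big).$$

It is even, vanishes within $\alpha$ of $\mathbb Z$, and equals 1 at distance at least $2\alpha$ from $\mathbb Z$. In both cases $B(t_{r+1})=B(\tau)$. The program therefore evaluates $B(\tau)$ exactly, even when the bits are unreliable.

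*Partition of unity.* For $\sigma=0{:}n$, let $\tau_{\sigma i}=x_i/h+\sigma/(n+1)$ and

$$\chi_\sigma=\prod_{i=1}^nB(\tau_{\sigma i}),\qquad \omega_\sigma=\chi_\sigma\prod_{\sigma'<\sigma}(1-\chi_{\sigma'}).$$

For each $i$, at most one $\sigma$ satisfies $\operatorname{dist}(\tau_{\sigma i},\mathbb Z)<2\alpha$. Hence some $\chi_\sigma$ equals 1, and $\sum_\sigma\omega_\sigma=1$. Also $\|\nabla^j\omega_\sigma\|\le C_1n^{C_1}h^{-j}$ for $j\le2$.

Consider the Boolean circuit that maps the bits of $\tau_{\sigma1},\dots,\tau_{\sigma n}$ to the coefficients of $T_c$, where $c_i=h\min(\lfloor\tau_{\sigma i}\rfloor,2^r-1)$. Note that $\|x-c\|_\infty\le h$. Simulate its NOT and AND gates by $1-a$ and $aa'$, so that all simulated bits stay in $[0,1]$.

Let $\hat T_\sigma(x)$ be the value at $x$ of the quadratic with the resulting coefficients, and put $P=\sum_\sigma\omega_\sigma\hat T_\sigma$. Wherever $\omega_\sigma\ne0$, we have $\hat T_\sigma=T_c$ with $c$ locally constant. All these functions are $C^2$. Applying the product rule and (3.1) to

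$$P-f=\sum_\sigma\omega_\sigma(\hat T_\sigma-f)$$

gives $\|P-f\|_{1,1}\le C_1n^{C_1}Mh$. This is at most $\epsilon$ for some $r=O(\log(nM/\epsilon))$.

*Normalization.* All intermediate values are bounded by a computable integer $R$ of polynomial size. Replace each cube by

$$t_+^3=24R^3\big[\varphi(t/(2R))-t/R\big]$$

and compose the affine maps. Finally, prepend two identical gates $\varphi(x_1/2)$, and add the difference of their outputs to any $u_j$ that is constant. ■

## 3.2 Problem Formulation

Fix a normalized network. Let $A\ge1$ be an integer that bounds the sum of the absolute values of the coefficients of each $u_j$. For a small rational $\eta>0$, define

$$K_j=\eta^{-1}(1200A^2)^{s-j},\qquad j=1{:}s .$$

Take $g$ and $Q$ from Proposition 2.3 with $k=\lceil\log_2(2K_1/\eta)\rceil$, so that $K_j2^{1-k}\le\eta$. Let $\theta$ be a vector with $\|\theta\|\le\eta$, to be fixed in Section 3.5.

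We now treat the $v_j$ as free variables and define

$$q=u_{s+1}+\theta^T(x,v)+\sum_{j=1}^sK_j\big[Q(u_j,w_j)+Q^*(v_j,\lambda_j)-u_jv_j\big], \tag{3.2}$$

with $w_j,\lambda_j\ge0$. The local variables are $y=(v,w,\lambda)$. Minimizing over $w$ and $\lambda$ gives

$$\Phi(x,v)=u_{s+1}+\theta^T(x,v)+\sum_{j=1}^sK_j\big[g(u_j)+g^*(v_j)-u_jv_j\big].$$

The last bracket is nonnegative and vanishes iff $v_j=g'(u_j)$.

## 3.3 Subproblem Convexity

**Lemma 3.3** *The quadratic (3.2) is strictly convex in $y$.*

**Proof:** Set $x=0$ and keep only homogeneous quadratic terms. By Lemma 2.4,

$$Q_0^*(v_j,\lambda_j)-u_jv_j\ge\tfrac12Q_0^*(v_j,\lambda_j)+\tfrac1{48}v_j^2-12u_j^2 .$$

We have $u_j^2\le A^2\sum_{i<j}v_i^2$ and $12A^2\sum_{j>i}K_j\le K_i/50$. The form is therefore at least

$$\sum_jK_j\big[Q_0(u_j,w_j)+\tfrac12Q_0^*(v_j,\lambda_j)\big],$$

which vanishes only at $y=0$. ■

Thus $F(x)=\min_v\Phi(x,v)$ is attained at a unique point $v(x)$, which is Lipschitz in $x$.

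## 3.4 Accuracy

**Lemma 3.4** *From the network we can compute an integer $\Lambda_0$ of polynomial size such that $\eta\le1/\Lambda_0$ implies $\|F-P\|_{1,1}\le\Lambda_0\eta$.*

**Proof:** The symbol $\Lambda$ denotes computable bounds of polynomial size that depend only on the network. It may increase from one occurrence to the next. All quantities below are evaluated at $v(x)$ and regarded as functions of $x$.

Write $a_{ij}=\partial u_i/\partial v_j$ and $\xi_j=\nabla_xu_j$. Let $\theta_x$ and $\theta_j$ be the parts of $\theta$ that multiply $x$ and $v_j$. Define

$$p_{s+1}=1,\qquad p_j=K_j\big(g'(u_j)-v_j\big),\qquad \ell_j=\theta_j+\sum_{i>j}a_{ij}p_i .$$

Since $(g^*)'$ is the inverse of $g'$, the conditions $\nabla_v\Phi=0$ give

$$v_j=g'(u_j-\ell_j/K_j),\qquad p_j=K_j\big[g'(u_j)-g'(u_j-\ell_j/K_j)\big]. \tag{3.3}$$

Moreover, $\nabla F=\theta_x+\sum_{j\le s+1}p_j\xi_j$.

Let bars denote the exact evaluation of the network. By the chain rule,

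$$\bar v_j=\varphi(\bar u_j),\qquad \bar p_j=\varphi'(\bar u_j)\bar\ell_j,\qquad \bar\ell_j=\sum_{i>j}a_{ij}\bar p_i,\qquad \nabla P=\sum_j\bar p_j\xi_j,$$

with $\bar p_{s+1}=1$. Forward and then backward induction bound the $\|\cdot\|_L$ norms of all barred functions by $\Lambda$. We compare the two systems in three steps.

*Step 1: values.* From (3.3), $|p_j|\le3|\ell_j|$. Backward induction gives $|p_j|,|\ell_j|\le\Lambda$. Consequently

$$|v_j-\bar v_j|\le3|u_j-\bar u_j|+\Lambda\eta,$$

and forward induction gives $|u_j-\bar u_j|,|v_j-\bar v_j|\le\Lambda\eta$. For small $\eta$, both $u_j$ and $u_j-\ell_j/K_j$ lie in $[-1,1]$ for $j\le s$.

The $j$th bracket in $\Phi$ is the error in the tangent approximation of $g$ between these two points. It is therefore at most $\frac32(\ell_j/K_j)^2$. Hence $|F-P|\le\Lambda\eta$.

*Step 2: Lipschitz constants.* Substituting $g'=\varphi+e$ in (3.3) gives

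$$p_j=\ell_j\int_0^1\varphi'(u_j-\tau\ell_j/K_j)\,d\tau+K_j\big[e(u_j)-e(u_j-\ell_j/K_j)\big]. \tag{3.4}$$

On $[-1,1]$, both $K_je$ and its Lipschitz constant are bounded by $\eta$.

Let $X=\max_j\operatorname{Lip}(v_j)$ and $Y=\max_j\operatorname{Lip}(\ell_j)$, which are finite. From (3.3) and (3.4), for small $\eta$,

$$\operatorname{Lip}(v_j)\le3\big(\operatorname{Lip}(u_j)+\eta Y\big),\qquad \operatorname{Lip}(p_j)\le4\operatorname{Lip}(\ell_j)+\Lambda\operatorname{Lip}(u_j).$$

Forward induction gives $X\le\Lambda(1+\eta Y)$, and backward induction gives $Y\le\Lambda(1+X)$. When $\eta\Lambda^2\le1/2$, these inequalities bound $X$ and $Y$ independently of $\eta$. Thus $u_j,v_j,\ell_j,p_j$ all have $\|\cdot\|_L$ norm at most $\Lambda$.

*Step 3: differences.* Let $\psi$ be $\varphi$ or $\varphi'$. On $[-1,1]$, its derivative is bounded by 3 and has Lipschitz constant at most 2. For functions $a,\bar a$ with values in $[-1,1]$, write

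$$\psi(a)-\psi(\bar a)=(a-\bar a)\int_0^1\psi'\big(\bar a+\tau(a-\bar a)\big)\,d\tau .$$

It follows that

$$\|\psi(a)-\psi(\bar a)\|_L\le\big(3+2\max\{\operatorname{Lip}a,\operatorname{Lip}\bar a\}\big)\|a-\bar a\|_L. \tag{3.5}$$

By (3.3), (3.5), and Step 2,

$$\|v_j-\bar v_j\|_L\le\Lambda\big(\|u_j-\bar u_j\|_L+\eta\big).$$

Forward induction gives $\|u_j-\bar u_j\|_L\le\Lambda\eta$. Then (3.4) and (3.5) give

$$\|p_j-\bar p_j\|_L\le\Lambda\big(\|\ell_j-\bar\ell_j\|_L+\eta\big).$$

Backward induction yields $\|p_j-\bar p_j\|_L\le\Lambda\eta$, and hence $\|\nabla F-\nabla P\|_L\le\Lambda\eta$.

We used a fixed number of inductions, each of length at most $s+1$. The final bound therefore has polynomial size. ■

## 3.5 Strict Complementarity

**Lemma 3.5** *We can choose $\theta$ in polynomial time, with $\|\theta\|\le\eta$, so that strict complementarity holds at every KKT point of (3.2) with $x\in(0,1)^n$.*

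**Proof:** Let $\Phi_0$ be $\Phi$ with $\theta=0$. Consider the hyperplanes

$$u_j=\tau\quad\text{and}\quad v_j=g'(\tau),\qquad j\le s,\ \tau\in\mathcal T,$$

in $\mathbb R^{n+s}$. On each closed cell of this arrangement, $\nabla\Phi_0$ is affine. The coefficients of these affine maps and of the hyperplanes have uniformly polynomial size.

The image of the hyperplanes under $-\nabla\Phi_0$ therefore lies in finitely many hyperplanes. By Cramer's rule, the latter have integer equations with coefficients bounded by a computable $\Lambda_1$ of polynomial size.

Take $\theta=(\zeta,\zeta^2,\dots,\zeta^{n+s})$ with $\zeta=\min(\eta,1/\Lambda_1)/4$. This vector satisfies none of those equations, because in each one the nonzero term of lowest degree in $\zeta$ dominates the rest. Hence no stationary point of $\Phi$ lies on a hyperplane of the arrangement.

At a KKT point with $x$ interior, $(x,v)$ is stationary for $\Phi$. So no $u_j$ is exceptional for $Q$, and no $v_j$ is exceptional for $Q^*$. ■

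## 3.6 The Universality Theorem

**Theorem 3.6** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. The input consists of $M$, a tolerance $0<\epsilon\le1/2$, and a $b$-bit evaluator for an $M$-smooth function $f$ on $[0,1]^n$, where $b\ge C\log_2(nM/\epsilon)$. The output is a problem (1.2) such that*

1. *$\nabla^2_{yy}q$ is positive definite;*
2. *the master objective satisfies $\|F-f\|_{1,1}\le\epsilon$;*
3. *strict complementarity holds at every KKT point with $x\in(0,1)^n$.*

**Proof:** Apply Lemma 3.2 with tolerance $\epsilon/2$. Form (3.2) with $\eta=\epsilon/(2\Lambda_0)$ and with $\theta$ from Lemma 3.5. The integer $k$ is polynomially bounded, so $q$ has polynomial size. Lemmas 3.3–3.5 give the three properties.

By strict convexity, $y(x)$ is bounded on the cube by a computable number of polynomial size. Add bounds on $v$, and upper bounds on $w$ and $\lambda$, that are never active. Then rescale $y$ to the unit cube. ■

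**Remark 3.7** The construction respects decomposition structure. Suppose $f=\sum_{i=1}^Nf_i$, where each $f_i$ is $M$-smooth, depends on a subset of the coordinates, and has its own evaluator. Build one network per term, with tolerance $\epsilon/(2N)$, and add the outputs. Each bracket in (3.2) involves only one of these networks, and the other terms are affine. Thus $q=\sum_iq_i$, where $q_i$ depends on the coordinates of $f_i$ and on a private block of $y$.

**Remark 3.8** The theorem is limited in three unavoidable ways.

- Third derivatives cannot be matched, because $F$ is piecewise quadratic.
- An efficient evaluator is necessary, because $F$ can be evaluated in polynomial time.
- The size must grow at least like $\log(1/\epsilon)$. For $f(x)=x^3$, each of the at most $3^m$ quadratic pieces of $F$ has length at most $\epsilon/3$.

# Chapter 4. Minimizer Equivalence

We now return to (1.1) with nonlinear constraints. Section 4.1 quantifies nondegeneracy. Section 4.2 combines Theorem 3.6 with a penalty trajectory argument in the style of [FM68].

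## 4.1 Nondegeneracy

Write $z=(x,y_1,\dots,y_N)\in[0,1]^d$ and $f=\sum_iF_i$. From here on, $c_j$ denotes an individual scalar constraint. We assume that $f$, the $F_i$, and the $c_j$ are $M$-smooth. We take $M$ to be at least $2$, $d$, $N$, and the number of constraints.

**Definition 4.1** Let $0<\delta\le1/2$. The OPGV is *$\delta$-nondegenerate* if the following conditions hold at every $z\in[0,1]^d$ with $c(z)\ge-\delta$. Here $\mathcal A=\{j:c_j(z)\le\delta\}$, and $J$ is the Jacobian of $c_{\mathcal A}$.

1. We have $z\in[\delta,1-\delta]^d$, and $\|J^T\pi\|\ge\delta\|\pi\|$ for all $\pi$.
2. If $\pi\ge0$ and $\|\nabla f-J^T\pi\|\le\delta$, then every $\pi_j\ge\delta$ and $\|\mathcal K^{-1}\|\le1/\delta$, where

$$\mathcal K(z,\pi)=\begin{pmatrix}\nabla^2f-\sum_{j\in\mathcal A}\pi_j\nabla^2c_j&-J^T\\-J&0\end{pmatrix}.$$

Suppose the feasible set lies in the open cube, the LICQ holds at every feasible point, and every KKT point is nondegenerate. Then, by compactness, Definition 4.1 holds for some $\delta>0$.

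## 4.2 The Equivalent Quadratic Program

**Theorem 4.2** *Let (1.1) be $\delta$-nondegenerate and let $0<\epsilon\le1/2$. Suppose we are given $M$, $\delta$, $\epsilon$, and $b$-bit evaluators for the $F_i$ and $c_j$, with $b\ge C\log_2(M/(\delta\epsilon))$ for a suitable absolute constant $C$. In polynomial time we can compute a quadratic*

$$q(z,\hat y)=\sum_{i=1}^Nq_i(x,y_i,\hat y_i)$$

*on a unit cube, strictly convex in $\hat y$, with the following properties.*

1. *For every feasible $z$, $\ |\min_{\hat y}q(z,\hat y)-f(z)|\le\epsilon$.*
2. *The KKT points $(\tilde z,\hat y)$ of $q$ with $q\le M+1$ correspond one-to-one to the KKT points $z^*$ of (1.1). Corresponding points satisfy $\|\tilde z-z^*\|\le\epsilon$ and $|q(\tilde z,\hat y)-f(z^*)|\le\epsilon$.*
3. *Corresponding points are both nondegenerate and have the same Morse index. In particular, local minimizers correspond to local minimizers.*

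**Proof:** The symbol $\Theta$ denotes fixed powers of $M/\delta$. Let $\eta$ be $\epsilon$ divided by a sufficiently large such power, and put $\gamma=\eta^{-3}$. Define

$$f_\gamma=f+\frac\gamma3\sum_j(-c_j)_+^3 .$$

This function is a sum of $N$ terms, one per system. Each term is $\Theta\gamma$-smooth and has an evaluator obtained from the given ones. Apply Theorem 3.6 and Remark 3.7 with tolerance $\eta$, and write $F(z)=\min_{\hat y}q(z,\hat y)$. Property 1 is immediate. Moreover,

$$\nabla F=\nabla f-\sum_j\pi_j(z)\nabla c_j+E,\qquad \pi_j(z)=\gamma(-c_j(z))_+^2,\qquad \|E\|_L\le\eta. \tag{4.1}$$

*Active sets.* Let $\tilde z$ be a KKT point of $F$ on the cube with $F(\tilde z)\le M+1$. Then $f_\gamma(\tilde z)\le M+2$, so $c(\tilde z)\ge-\Theta\eta\ge-\delta$. Hence $\tilde z$ is interior and $\nabla F(\tilde z)=0$.

By (4.1), the hypothesis of condition 2 in Definition 4.1 holds at $\tilde z$ with multipliers $\pi_{\mathcal A}(\tilde z)$. It also holds at any KKT point $z^*$ of (1.1), with its Lagrange multipliers. In both cases $\mathcal A$ is exactly the set of positive multipliers. These multipliers lie in $[\delta,(M+1)/\delta]$, and $\|\mathcal K^{-1}\|\le1/\delta$.

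*Local uniqueness.* Let $(z_0,\pi_0)$ be a point of either kind, with its set $\mathcal A$, and write $\mathcal K_0=\mathcal K(z_0,\pi_0)$. Define

$$G(z,\pi)=\begin{pmatrix}\nabla f(z)-J(z)^T\pi\\-c_{\mathcal A}(z)\end{pmatrix},\qquad \tilde G(z,\pi)=G(z,\pi)+\begin{pmatrix}E(z)\\-\sqrt{\pi/\gamma}\end{pmatrix},$$

with the square root taken componentwise. On a closed ball $\mathcal B$ of radius $1/\Theta$ about $(z_0,\pi_0)$, the point $z$ is interior, $\pi\ge\delta/2$, the constraints outside $\mathcal A$ are positive, and $\|\nabla G-\mathcal K_0\|\le\delta/4$.

Zeros of $G$ in $\mathcal B$ are KKT points of (1.1). By (4.1), zeros of $\tilde G$ in $\mathcal B$ are stationary points of $F$.

On $\mathcal B$ we have $\|\tilde G-G\|_L\le\Theta\eta$, and one of the two maps vanishes at the center. For our choice of $\eta$, both $I-\mathcal K_0^{-1}G$ and $I-\mathcal K_0^{-1}\tilde G$ therefore map $\mathcal B$ into itself with Lipschitz constant at most $1/2$. Each of $G$ and $\tilde G$ has exactly one zero in $\mathcal B$, within $\Theta\eta$ of the center.

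*The bijection.* At the zero $(\tilde z,\tilde\pi)$ of $\tilde G$, the penalty term equals

$$\tfrac13\gamma^{-1/2}\sum_j\tilde\pi_j^{3/2}\le\Theta\eta .$$

Hence $|F(\tilde z)-f(z^*)|\le\Theta\eta\le\epsilon$, where $z^*$ comes from the zero of $G$. In particular, $F(\tilde z)\le M+1$.

We have thus assigned to each point of one kind a point of the other kind. The two have the same set $\mathcal A$, and each lies in the ball about the other. By uniqueness, the assignments are mutually inverse. This proves property 2.

*The index.* Strict complementarity holds for $q$ at $(\tilde z,\hat y)$ by Theorem 3.6. Hence $F$ is quadratic near $\tilde z$, and $E$ is differentiable there. We have

$$\nabla\tilde G(\tilde z,\tilde\pi)=\begin{pmatrix}\nabla^2f-\sum_j\tilde\pi_j\nabla^2c_j+\nabla E&-J^T\\-J&-D^{-1}\end{pmatrix},\qquad D=\operatorname{diag}\big(2\sqrt{\gamma\tilde\pi_j}\big).$$

This symmetric matrix is within $\Theta\eta<\delta$ of $\mathcal K(z^*,\pi^*)$. It is therefore nonsingular and has the same inertia.

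Differentiating (4.1) shows that its Schur complement with respect to $-D^{-1}$ is $\nabla^2F(\tilde z)$. So $\nabla^2F(\tilde z)$ is nonsingular and has $|\mathcal A|$ fewer negative eigenvalues than $\mathcal K(z^*,\pi^*)$. Facts A.1 and A.2 give property 3. ■

Some objective threshold is unavoidable. Two strict local minimizers on a box force a third KKT point by the mountain pass theorem, whereas a disconnected feasible set need not contain one. By property 1, a descent method for $q$ stays below the threshold if it starts from a feasible $z$ and the corresponding subproblem minimizer.

# Chapter 5. A Hard Test-Problem Set

Theorem 3.6 turns smooth test functions into quadratic ones without creating spurious nondegenerate minimizers. We use it to examine problems with two global variables. Section 5.1 gives a discrete problem, Section 5.2 smooths it, and Section 5.3 states the consequence.

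Planar embeddings of local search are used in [FGHS22, HZ23, KPP26]. We give a short one with the quantitative properties we need. The class PLS consists of the search problems that reduce to discrete local search with polynomial-time steps [JPY88].

## 5.1 A Grid Problem

The following problem, called ITER, is PLS-complete [Mor01]. We are given a circuit $S:\{1{:}L\}\to\{1{:}L\}$, with $L$ in binary and $S(1)>1$. We must find $i$ such that either $S(i)<i$, or $S(i)>i$ and $S(S(i))=S(i)$.

Call $i$ *active* if $S(i)>i$. Mark a point $(i,j)$ with $1\le j\le i\le L$ if $i$ is active, or if $j$ is active and $i\le S(j)$. On $\{1{:}L\}^2$, set $W(i,j)=-(i+j)$ at marked points and $W(i,j)=i+j$ elsewhere.

Extend $W$ to $\mathbb Z^2$ by adding, to its value at the nearest point of the square, the $\ell_1$ distance to that point. Values at adjacent points differ by a nonzero integer of modulus at most $D=4L$.

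**Lemma 5.1** *If $W(i,j)$ is smaller than its four neighbors, then $i$ or $j$ solves ITER.*

**Proof:** Points outside the square have a lower neighbor. So do unmarked points of the square, because $(1,1)$ is marked.

Consider a marked point. If $i$ is active and $j<i$, then $(i,j+1)$ is marked and lower. If $j$ is active and $i<S(j)$, then $(i+1,j)$ is marked and lower. In the only remaining case, $j$ is active and $i=S(j)$ is not. Then either $S(i)<i$ or $S(S(j))=S(j)$. ■

## 5.2 Smoothing

Let $\rho=1/(24D^2)$ and $\kappa(s)=(\rho-|s|)_+/\rho^2$. Let $f(s,t)$ be the convolution of the piecewise-bilinear interpolant of $W$ with $\kappa(s)\kappa(t)$.

This function is a bicubic spline that can be evaluated in polynomial time. On $[0,L+1]^2$, its derivatives through second order and the Lipschitz constant of its Hessian are polynomially bounded in $L$. On each side of this square, its inward derivative is $-1$.

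**Lemma 5.2** *If $\|\nabla f(s,t)\|\le1/4$, then both eigenvalues of $\nabla^2f(s,t)$ have modulus at least 1. If both are positive, the integer point nearest to $(s,t)$ satisfies the hypothesis of Lemma 5.1.*

**Proof:** Let $(i,j)$ be a nearest integer point, and let $\nu$ be the convolution of $s_+$ with $\kappa$. Then

$$f_s=(1-\nu')d^-+\nu'd^+,\qquad f_{ss}=(d^+-d^-)\nu'',$$

with $\nu$ evaluated at $s-i$. Here $d^-$ and $d^+$ are the backward and forward differences of $W$ at $i$, interpolated and smoothed in $t$. They have modulus at most $D$. Direct integration gives

$$\nu''=\rho^{-1}\sqrt{2\min(\nu',1-\nu')}.$$

If $|t-j|<\rho$, interpolation and smoothing in $t$ change each $W(\cdot,j)$ by at most $3D\rho\le1/8$. Then $d^\pm$ have modulus at least $3/4$ and the same signs as the differences of $W$ at $(i,j)$. We distinguish three cases.

**Case 1** ($|s-i|\ge\rho$ and $|t-j|\ge\rho$): The derivatives of $f$ agree with those of the bilinear interpolant, whose mixed derivative is an integer. If that integer were zero, $f_s$ would be a nonzero integer, contrary to hypothesis. Hence the eigenvalues are $\pm f_{st}$, with $|f_{st}|\ge1$.

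**Case 2** (exactly one of the distances is below $\rho$): By symmetry assume $|t-j|<\rho\le|s-i|$. Then $f_s$ equals $d^-$ or $d^+$, contrary to hypothesis.

**Case 3** (both distances are below $\rho$): The bound $|f_s|\le1/4$ forces $d^-$ and $d^+$ to have opposite signs. It also forces $\min(\nu',1-\nu')\ge1/(8D)$. Hence

$$|f_{ss}|\ge18D^{3/2}\ge2D+1,$$

and $f_{ss}>0$ iff $d^-<0<d^+$. The same holds in the $t$ direction. Since $|f_{st}|\le2D$, diagonal dominance proves both claims. ■

## 5.3 Two Global Variables

**Theorem 5.3** *Consider problems (1.2) with $n=2$ and the promise that every KKT point is nondegenerate. Finding a local minimizer is PLS-complete.*

**Proof:** Rescale $f$ to the unit square and apply Theorem 3.6 with $\epsilon=1/4$. The rescaling only enlarges derivatives. The inward derivatives of $F$ on the boundary are negative, so every KKT point has $x$ interior and satisfies strict complementarity.

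At such a point, $\|\nabla f\|\le1/4$ and $\|\nabla^2F-\nabla^2f\|\le1/4$. By Lemma 5.2 and Fact A.2, the point is nondegenerate, and it is a local minimizer only if $\nabla^2f$ is positive definite. Lemmas 5.1 and 5.2 then give a solution of ITER. This proves hardness.

For membership, call a point *settled* if, in the variables strictly between their bounds, the gradient of $q$ vanishes and the Hessian is positive definite. Vertices are settled. Each face has at most one settled point in its relative interior, and that point has polynomial size.

From any rational point we reach a settled point without increasing $q$, as follows. If the Hessian is positive definite on the current face, move toward the minimizer on its affine hull. Otherwise, move along a direction with nonpositive slope and curvature. Each move ends at a settled point or on a smaller face. Each is a projective map with coefficients of polynomial size, so the procedure takes polynomial time.

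A settled point that is not a KKT point admits an improving coordinate step. Define its neighbor by taking that step and settling again. This is a PLS problem whose solutions are settled KKT points. Under the promise, they are local minimizers. ■

Unless every problem in PLS can be solved in polynomial time, no decomposition algorithm with a polynomial-time master can solve all these instances using polynomially many convex quadratic subproblems.

# Chapter 6. Conclusions and Future Research

## 6.1 Quadratic Test Problems

Through second order, and up to polynomial changes in size, quadratic programs exhibit every smooth master objective that can be evaluated efficiently. For nondegenerate problems with nonlinear inequality constraints, they also reproduce every KKT point and its index. This gives a precise form to the remark in [dM01, Chapter 4] that a quadratic test set is less restrictive than it appears.

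Our reduction is not intended as a numerical method. Its coefficients have polynomially many bits but can be exponentially large. We have not determined when the same accuracy is possible with a well-conditioned subproblem. The construction also need not give a jointly convex $q$ when $f$ is convex.

## 6.2 Decomposition Algorithms

The instances of Chapter 5 have two global variables, one strictly convex subproblem with simple bounds, and only nondegenerate KKT points. The subproblem is feasible for every $x$, and the master objective is single-valued and continuously differentiable. Local minimization is nevertheless as hard as any problem in PLS.

Thus the worst-case difficulty remains after the infeasible subproblems and set-valued master objectives discussed in [dM01] have been removed. It would be useful to identify further properties of applications that explain the much better behavior observed in practice.

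# Appendix A. Optimality Conditions

The *Linear Independence Constraint Qualification* (LICQ) requires the gradients of the active constraints to be linearly independent. *Strict complementarity* requires every active inequality to have a positive multiplier. The *reduced Hessian* is the Hessian of the Lagrangian restricted to the null space of the active constraint gradients.

A KKT point is *nondegenerate* if it satisfies the LICQ and strict complementarity and has a nonsingular reduced Hessian. Its *Morse index* is the number of negative eigenvalues of that matrix. A nondegenerate KKT point is a local minimizer iff its index is zero.

**Fact A.1** [Gou85] If $J$ has full row rank, the matrix $\mathcal K$ is nonsingular iff the reduced Hessian is nonsingular. Its number of negative eigenvalues is that of the reduced Hessian plus the number of rows of $J$.

**Fact A.2** Suppose strict complementarity holds at a KKT point of (1.2) with $x$ interior. Then the active set of the subproblem is locally constant, and $F$ is quadratic near $x$. Its Hessian is the Schur complement of the reduced Hessian of $q$ with respect to the positive definite block of free local variables. The two matrices therefore have the same nullity and the same number of negative eigenvalues.

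We also use the fact that rational convex quadratic programs can be solved exactly in polynomial time [KTK79].
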